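# NDCG, Pair-wise Loss and the Complexity of Agnostic Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Geng showed that the linear DCG error is a pair-wise loss. We study how the choice of a ranking measure affects the cost of optimizing it. Every measure has an *order* $s$, computed from exchanges of adjacent ratings. With $d$ independent features and arbitrary ratings, the best additive ranker with monotone terms can be matched within $\varepsilon$ in time $(d/\varepsilon)^{O(\kappa)}$, where $\kappa=\varepsilon^{-2/s}$, or $\log(1/\varepsilon)$ if $s=\infty$. For monotone measures this exponent is optimal among statistical query algorithms, subject to a sign condition when $s$ is even. The exponent of classical NDCG is $1/\varepsilon$ with two ratings and $1/\varepsilon^2$ with more. A nonzero pair-wise loss has a logarithmic exponent if it is a linear DCG error, and exponent $1/\varepsilon^2$ otherwise.

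## 1. Ranking Measures and Their Order

Let $y_1,\dots,y_m\in\{0,\dots,L-1\}$ be the ratings of a list, read from the top. For gains $g$ and discounts $D_j$, put
$$DCG=\sum_{j=1}^m g(y_j)D_j,\qquad NDCG=DCG/DCG_{\rm ideal},$$
with $0/0=0$. The linear variant from the ECML/PKDD Discovery Challenge 2010 has $g(a)=a$ and $D_j=m-j$. The classical variant has $g(a)=2^a-1$ and $D_j=1/\log_2(1+j)$. A *pair-wise loss* charges $c(a,b)\ge0$ whenever a rating $a$ stands above a higher rating $b$. Jin and Geng [1] proved that the linear DCG error is the pair-wise loss with $c(a,b)=b-a$. Such identities are sought in order to optimize a measure, so we ask which measures can be optimized, and at what cost.

A *measure* is any real function $M(y_1,\dots,y_m)$, larger values being better. A pair-wise loss is the measure with $m=2$ that equals $-c(a,b)$ for $a<b$ and zero otherwise. Its average over the pairs of a longer list has the same expectation.

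Let $\mathcal D$ be a distribution of instances $(x,y)$ with $x\in\mathbb R^d$. A *ranker* $f$ gives each $x$ a score, possibly at random. Its value $V_{\mathcal D}(f)$ is the expectation of $M$ on $m$ independent instances sorted by decreasing score, with ties broken at random. Let $\mathcal F_n$ consist of the rankers $\sum_i f_i(x_i)$ in which each $f_i$ has at most $n$ monotone pieces. Linear rankers belong to $\mathcal F_1$, and sums of $n-1$ decision stumps belong to $\mathcal F_n$.

A *learner* for a class $\mathcal F$ must output, with probability at least $2/3$, a ranker $h$ of any form with
$$V_{\mathcal D}(h)\ge\sup_{f\in\mathcal F}V_{\mathcal D}(f)-\varepsilon .$$
Nothing is assumed about the ratings. A *statistical query* (SQ) learner can only ask for expectations of $[-1,1]$-valued functions of an instance. It receives them up to an adversarial error called the tolerance. Throughout, $\varepsilon<1/2$, and the positive constants $c,C$ and all implied constants depend only on $M$, including $m$ and $L$.

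To define the order, write a list as a word in noncommuting letters $e_0,\dots,e_{L-1}$. Extend $M$ linearly, and let it vanish on words whose length is not $m$. A probability vector $p$ is identified with $\sum_ap_ae_a$. The commutator $[A,B]=AB-BA$ records the effect of exchanging two adjacent blocks. Write $A\equiv B$ if $M(XAY)=M(XBY)$ for all words $X,Y$, including the empty word. Let $\mathcal E$ be the span of the differences $e_a-e_b$, and for $v\in\mathcal E$ put
$$v^{(0)}=v,\qquad v^{(j+1)}=[e_0,v^{(j)}].$$
The **order** of $M$ is
$$s=\min\{j\ge1:\ [w,v^{(j-1)}]\not\equiv0\ \text{ for some }v,w\in\mathcal E\},\tag{1}$$
or $s=\infty$ if there is no such $j$. A finite order is at most $m-1$.

We call $M$ *monotone* if the numbers $M(X[e_a,e_b]Y)$ with $a>b$ are nonnegative and not all zero. A measure of even order satisfies the *sign condition* if
$$(-1)^{s/2}M\big(\exp(up)\,[v,v^{(s-1)}]\,\exp((1-u)p)\big)>0\tag{2}$$
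for some $v\in\mathcal E$, some $u\in[0,1]$ and some probability vector $p$ with positive entries.

Earlier comparisons of ranking measures concern calibrated surrogates [2, 3] and regret transfer [4]. Their benchmark is the Bayes ranking. Against a restricted class, convex surrogates can fail badly [5]. The closest complexity results concern classification: agnostic learning of Gaussian halfspaces has SQ complexity $d^{\Theta(1/\varepsilon^2)}$ [6, 7], and polynomial regression extends to product distributions [8].

Several of our tools come from elsewhere. The learner uses calibrated multiaccuracy [9]. Lemma 1 uses the head and tail decomposition of [10]. The lower bound uses duality [7] and hidden directions [11]. The series $S$ below is Chen's path signature [12], and (1) and (2) are analogues of the Goh and generalized Legendre–Clebsch conditions of optimal control [13]. Theorem 4 grows a subspace as in [14].

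## 2. Order and Learning Complexity

The aim of this section is the formula
$$\text{complexity}=d^{\Theta(\kappa)},\qquad \kappa=\begin{cases}\varepsilon^{-2/s},&s<\infty,\\ \log(1/\varepsilon),&s=\infty.\end{cases}\tag{3}$$
Theorem 2 gives the upper bound for every measure. Theorem 3 gives the lower bound for every monotone measure, assuming (2) if $s$ is even. Theorem 4, applied to reciprocal rank, shows that the sign affects the exponent. Measures of even order covered by neither Theorem 3 nor Theorem 4 receive only the upper bound.

The *position* of an instance under a ranker $f$ is
$$u_f=\Pr_{x'}[f(x')>f(x)]+\nu\Pr_{x'}[f(x')=f(x)],$$
where $x'$ is an independent copy of $x$ and $\nu$ is uniform on $[0,1]$. The position is uniform on $[0,1]$, and small positions are at the top. The *profile* $\eta(u)$ is the law of the rating at position $u$. For any measurable map $\eta$ from $[0,1]$ to probability vectors, put
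$$S_{u,u'}=\sum_{j=0}^m\ \int_{u<u_1<\dots<u_j<u'}\eta(u_1)\cdots\eta(u_j)\,du_1\cdots du_j,\qquad V(\eta)=m!\,M(S_{0,1}).$$
Words longer than $m$ are discarded. The value of a ranker is $V$ of its profile.

For finite $s$, let $\mathcal W$ be the set of functions $\psi$ on $[0,1]$ with $\psi^{(s-1)}$ Lipschitz and $\|\psi^{(j)}\|_\infty\le1$ for $0\le j\le s$. For $s=\infty$, let $\mathcal W$ be the set of polynomials of degree less than $m$ with coefficients in $[-1,1]$.

**Theorem 1.** *Any two profiles satisfy*
$$|V(\eta')-V(\eta)|\le C\max_a\sup_{\psi\in\mathcal W}\Big|\int_0^1\psi\,(\eta'_a-\eta_a)\,du\Big|.$$

*Proof.* Put $\psi_A(u)=m!\,M(S_{0,u}AS_{u,1})$. By multilinearity, the derivative of $V$ at $\eta$ in the direction $\eta'-\eta$ is
$$\sum_{a\ge1}\int_0^1\psi_{e_a-e_0}\,(\eta'_a-\eta_a)\,du.\tag{4}$$
Since $\partial_uS_{0,u}=S_{0,u}\eta(u)$ and $\partial_uS_{u,1}=-\eta(u)S_{u,1}$, differentiating $\psi_A$ replaces $A$ by $[\eta(u),A]$. Every probability vector $p$ has $p-e_0\in\mathcal E$, so (1) gives
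$$[p,v^{(j)}]\equiv v^{(j+1)}\qquad(j\le s-2).\tag{5}$$
Hence the $j$-th derivative of $\psi_v$ is $\psi_{v^{(j)}}$ for $j\le s-1$, and the next derivative is bounded. If $s=\infty$, the $m$-th derivative vanishes, because $v^{(m)}$ has length $m+1$. In both cases $\psi_{e_a-e_0}\in C\mathcal W$ for every profile. The mean value theorem finishes the proof. ∎

We must therefore approximate the functions $\psi(u_f)$. On a product space, write $h=\sum_Th_T$ for the Hoeffding decomposition [15, Chapter 8]. Let $h^{=j}$, $h^{\le j}$ and $h^{>j}$ be its parts with $|T|=j$, $|T|\le j$ and $|T|>j$. A function has *degree* at most $j$ if it is a sum of functions of at most $j$ coordinates. Unmarked norms are $L^2$ norms.

**Lemma 1.** *Let the features be independent, let $f=\sum_if_i(x_i)$ be any additive function, and put $G_f(x)=\Pr_{x'}[f(x')<f(x)]$. Then $\|G_f^{>k}\|\le Ce^{-ck}$ for all $k$, with absolute constants.*

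*Proof. Step 1: characters.* Let $g=\sum_i g_i(x_i)$ be additive. For real $\xi$, put $h(x)=\mathbb E_{x'}e^{\mathrm i\xi(g(x)-g(x'))}$ and $a_i=|\mathbb Ee^{\mathrm i\xi g_i}|^2$. The function $h$ is a product over the coordinates, so
$$\sum_T2^{|T|}\|h_T\|^2=\prod_ia_i\big(a_i+2(1-a_i)\big)\le1.$$
Thus $\|h^{>k}\|\le2^{-k/2}$.

For $R\ge1$, the convolution $\Theta=1_{[0,1]}*1_{[0,R]}$ takes values in $[0,1]$, vanishes on $(-\infty,0]$ and equals $1$ on $[1,R]$. Its Fourier transform is bounded by $\min(R,2/|\xi|,4/\xi^2)$. Fourier inversion gives
$$\big\|\big(\mathbb E_{x'}\Theta(g(x)-g(x'))\big)^{>k}\big\|\le C(1+\log R)2^{-k/2}.\tag{6}$$

*Step 2: each feature is uniform on $N$ points.* Order the coordinates by decreasing range $\max f_i-\min f_i$. Call the first $\min(d,N^4)$ the head and the others the tail. Split $Z=f(x)-f(x')$ accordingly as $Z_h+Z_t$. Put $\sigma^2=\operatorname{Var}Z_t$ and $\tau=\sigma/N$.

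If $\sigma>0$, we claim that $\Pr[|Z|\le\tau]\le C/N$. Let $\rho$ be the smallest range in the head. If $\rho\le\tau$, the tail summands are bounded by $\sigma/N$, and the claim follows from the Berry–Esseen theorem.

Suppose that $\rho>\tau$. Each head summand has absolute value at least $\rho$ with probability at least $2/N^2$. By Chebyshev's inequality, at least $N^2$ of them do so, except with probability $2/N^2$. Given the absolute values, the signs are independent and uniform. By the Erdős–Littlewood–Offord inequality, a random signed sum of $r$ numbers of size at least $\rho$ lies in a given interval shorter than $2\rho$ with probability at most $r^{-1/2}$. This proves the claim. Chebyshev's inequality also gives $\Pr[|Z_t|>N^2\tau]\le N^{-2}$.

Collect $\tau$ and the values of the head functions in a vector $w\in\mathbb R^r$, where $r\le N^5+1$. For every linear form $\ell$ with integer coefficients bounded by $2N^2$, require $\ell(w')\ge1$ if $\ell(w)>0$, and $\ell(w')=0$ if $\ell(w)=0$. This polyhedron contains a multiple of $w$ and contains no line. Take a vertex and clear its denominator by Cramer's rule. We obtain an integer vector $w'$, with entries bounded by $r!(2N^2)^r$, on which all these forms have the same signs as on $w$.

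Let $\tau'$ be the entry of $w'$ corresponding to $\tau$. Define $g$ by taking its head from $w'$ and multiplying the tail of $f$ by $\tau'/\tau$. If $\sigma=0$, drop the tail. Put $Z'=g(x)-g(x')$, with head part $Z'_h$.

If $\sigma=0$, then $Z'$ is an integer with the same sign as $Z$. Otherwise, suppose that $|Z_t|\le N^2\tau$, and put $j=\lfloor Z_t/\tau\rfloor$.

- If $Z>\tau$, then $Z_h+j\tau>0$, so $Z'\ge Z'_h+j\tau'\ge1$.
- If $Z<-\tau$, then $Z_h+(j+1)\tau<0$, so $Z'\le Z'_h+(j+1)\tau'<0$.

In all these cases $|Z'|\le R$ for an $R$ with $\log R=O(N^6)$. Thus $\Theta(Z')=1[Z>0]$ except with probability $C/N$. By (6),
$$\|G_f^{>k}\|\le CN^{-1/2}+CN^62^{-k/2}.\tag{7}$$

*Step 3: arbitrary independent features.* Draw a table $A$ containing $N$ independent copies of each feature. For a uniform index vector $I\in\{1,\dots,N\}^d$, put $h_A(I)=h(A_{1,I_1},\dots,A_{d,I_d})$. Suppose that each index is kept with probability $t$ and is otherwise resampled. Then each feature is kept with probability $t+(1-t)/N$ and is otherwise fresh. Consequently
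$$\mathbb E_A\sum_jt^j\|(h_A)^{=j}\|^2=\sum_j\Big(t+\frac{1-t}N\Big)^j\|h^{=j}\|^2.\tag{8}$$

At $t=0$, this shows that the conditional probability of any event given $A$ has variance at most $1/N$. Apply this to the events $f<z$ and $f\le z$ at $\lceil N^{1/3}\rceil$ equally spaced quantiles $z$, and use monotonicity between the quantiles. The uniform distance between the distribution functions of $f$ and $f_A$ then has mean square at most $CN^{-2/3}$. Hence $\mathbb E_A\|(G_f)_A-G_{f_A}\|^2\le CN^{-2/3}$.

Take $h=G_f^{>2k}$. At $t=1/N$, (8) gives $\mathbb E_A\|(h_A)^{\le k}\|^2\le(4/N)^k\|h\|^2$. Applying (7) to $f_A$, we obtain
$$\|h\|^2=\mathbb E_A\langle h_A,(G_f)_A\rangle\le\|h\|\big(CN^{-1/3}+CN^62^{-k/2}+(4/N)^{k/2}\big).$$
Choose $N=\lceil2^{k/13}\rceil+15$. ∎

**Lemma 2.** *Let $u$ be a $[0,1]$-valued function on a product space with $\|u^{>k}\|\le Ce^{-ck}$ for all $k$, and let $\psi\in\mathcal W$. Then, for $k\ge1$, the norm $\|\psi(u)^{>k}\|$ is at most $C'k^{-s/2}$ if $s<\infty$, and at most $C'e^{-c'k}$ if $s=\infty$.*

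*Proof.* We first show that, for each fixed $q\ge2$,
$$u=\sum_{j\ge0}u_j,\qquad\deg u_j\le j,\qquad\|u_j\|_q\le C_qe^{-c_qj}.\tag{9}$$
Put $P_x(t)=\sum_jt^ju^{=j}(x)$. For $t\in[0,1]$ this is an average of values of $u$, so $|P_x(t)|\le1$. On the disc $|t|\le\rho=e^{c/2}$ it is bounded by $H(x)=1+\sum_j\rho^j|u^{=j}(x)|$, and $\|H\|=O(1)$.

Apply Hadamard's three circles theorem to $P_x(\frac12+\frac14(z+z^{-1}))$ on $1\le|z|\le\rho$. It gives $|P_x|\le H(x)^{2/q}$ on a fixed open ellipse containing $[0,1]$. Let $\Lambda$ map the unit disc conformally onto this ellipse, with $\Lambda(0)=0$, and put $z_0=\Lambda^{-1}(1)$. Write $P_x(\Lambda(z))=\sum_jb_j(x)z^j$. Each $b_j$ is a combination of $u^{=0},\dots,u^{=j}$, and $|b_j|\le H^{2/q}$ by Cauchy's estimate. So $u_j=\operatorname{Re}(b_jz_0^j)$ satisfies (9).

If $s=\infty$, expand each power $u^r$, $r<m$, by (9) with $q=2m$. The products whose indices sum to at most $k$ have degree at most $k$. By Hölder's inequality, the others have total norm at most $C'e^{-c'k}$.

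Now let $s<\infty$ and $q=2s$. On functions of two independent copies $(x,x')$, let $\nabla_i$ be half the difference between the identity and the swap of $x_i$ with $x'_i$. These operators are commuting projections. Put $\nabla_B=\prod_{i\in B}\nabla_i$. For a function $h$ of $x$ alone, orthogonality of the Hoeffding components gives
$$\sum_{|B|=s}\|\nabla_Bh\|^2=2^{-s}\sum_T\binom{|T|}s\|h_T\|^2.\tag{10}$$
It is enough to bound the left side by a constant when $h=\psi(u)$.

Put $\Gamma=\sum_{1\le|T|\le s}(\nabla_Tu)^2$. We first bound its moments. Suppose that $\nabla_Tw=0$ whenever $|T|>j$. For any set $A$ and $t\in[-1,1]$, the operator $\prod_{i\in A}(1-(1-t)\nabla_i)$ is an average of swaps, so it contracts $L^q$. Applied to $w$, it gives a polynomial in $t$ of degree at most $j$, whose derivative at $1$ is $\sum_{i\in A}\nabla_iw$. Markov's inequality $|P'(1)|\le j^2\max_{[-1,1]}|P|$ for polynomials of degree $j$, with duality, gives
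$$\Big\|\sum_{i\in A}\nabla_iw\Big\|_q\le j^2\|w\|_q.$$
Hence, for any signs $\epsilon_{l,i}$, the function $W=\prod_{l=1}^s\big(\sum_i\epsilon_{l,i}\nabla_i\big)u$ satisfies
$$\|W\|_q\le\sum_j(2j^2)^s\|u_j\|_q=O(1).$$
For independent uniform signs, $\mathbb E_\epsilon W^2=\sum_{i_1,\dots,i_s}(\nabla_{i_1}\cdots\nabla_{i_s}u)^2\ge\Gamma$. Jensen's inequality gives $\mathbb E\Gamma^s=O(1)$.

By uniform approximation we may assume that $\psi$ is smooth. Fix $(x,x')$ and a set $B$ of size $s$. For $t\in[0,1]^B$, put
$$U(t)=\sum_{T\subseteq B}(-2)^{|T|}\nabla_Tu\prod_{i\in T}t_i .$$
This is the multilinear interpolation of the values of $u$ under swaps in $B$, so it lies in $[0,1]$. We have $(-2)^s\nabla_B\psi(u)=\int_{[0,1]^B}\partial_B\psi(U(t))\,dt$. The chain rule bounds this by a constant times the sum of the products $\prod_{l\le r}|\nabla_{T_l}u|$, over $r\le s$ and nonempty sets $T_l$ with union $B$. Each such tuple determines $B$. Therefore
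$$\sum_{|B|=s}(\nabla_B\psi(u))^2\le C'(\Gamma+\dots+\Gamma^s),$$
which has bounded expectation. ∎

**Theorem 2.** *Let $M$ be any measure, and let the features be independent with unknown distributions. There is a learner for $\mathcal F_n$ that uses $(dn/\varepsilon)^{O(\kappa)}$ time and samples. For standard Gaussian features it is an SQ learner with tolerance $(dn/\varepsilon)^{-O(\kappa)}$.*

*Proof. Approximation.* For $f\in\mathcal F_n$ and $\psi\in\mathcal W$, put $F(x)=\mathbb E_\nu\psi(u_f)$. Since $u_f=(1-\nu)G_{-f}+\nu(1-G_f)$, Lemmas 1 and 2 give $\|F^{>k}\|\le\varepsilon$ for some $k=O(\kappa)$.

Cut each axis into $\mathrm{poly}(dn/\varepsilon)$ bins, each a single point or an interval of mass at most $\varepsilon^2/(dn)$. Sampled values and the gaps between them achieve this with high probability. For Gaussian features, use quantiles. Along each coordinate, $F$ is bounded and has total variation $O(n)$. The Efron–Stein inequality, applied conditionally on the bins, gives $\|F-\bar F\|^2=O(\varepsilon^2)$ for $\bar F=\mathbb E[F\mid\text{bins}]$. This conditional expectation commutes with the Hoeffding decomposition, so $\|\bar F^{>k}\|\le\varepsilon$.

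A *box* is an event that specifies the bins of at most $k$ features. There are $N=(dn/\varepsilon)^{O(k)}$ boxes. Since $|\bar F_T|\le C2^{|T|}$, the function $F$ is within $O(\varepsilon)$ in $L^2$ of a combination of box indicators with coefficients bounded by $C2^k$.

*Prediction.* Divide the probability simplex into $J=O(\varepsilon^{-L})$ pieces of diameter at most $\varepsilon$. We maintain a predictor $\tilde\eta(x)$ with values in the simplex, initially constant. The preimages of the pieces are its *cells*. Put $\gamma=\varepsilon/(2^kNJ)$. For every rating $a$ and every box or cell $B$, estimate
$$\mathbb E\big[(1[y=a]-\tilde\eta_a(x))\,1_B(x)\big]\tag{11}$$
within $\gamma$, using fresh samples or queries. If an estimate exceeds $2\gamma$ in absolute value, add $\pm\gamma1_Be_a$ to $\tilde\eta$ with the sign of the estimate, project onto the simplex, and repeat. Each update lowers $\mathbb E|e_y-\tilde\eta(x)|^2\le2$ by at least $\gamma^2$. After at most $2/\gamma^2$ rounds, all the quantities (11) are bounded by $3\gamma$.

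Let $\tilde{\mathcal D}$ have the same features as $\mathcal D$, with ratings drawn from $\tilde\eta(x)$. For the two profiles of $f$, the integral in Theorem 1 equals $\mathbb E[(1[y=a]-\tilde\eta_a)F]=O(\varepsilon)$. Thus
$$V_{\mathcal D}(f)\le V_{\tilde{\mathcal D}}(f)+O(\varepsilon)\qquad(f\in\mathcal F_n).\tag{12}$$

*Ranking.* Obtain $\bar{\mathcal D}$ by replacing $\tilde\eta$ on cell $j$ with a fixed point $p_j$ of the $j$-th piece. This changes $\tilde{\mathcal D}$ by $O(\varepsilon)$ in total variation. By (11), the joint laws of cell and rating under $\mathcal D$ and $\bar{\mathcal D}$ also differ by $O(\varepsilon)$. So it suffices to find a ranker that looks only at the cell and is $O(\varepsilon)$-optimal under $\bar{\mathcal D}$ among all rankers. Under $\bar{\mathcal D}$, the value of a ranker depends only on the joint law of cell and position. We may treat the cell masses as known, since estimating them to total error $\varepsilon$ costs $O(\varepsilon)$.

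Cut $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal slots. By Theorem 1, averaging a profile over the slots changes its value by $O(\varepsilon)$. We therefore search over the joint laws $P$ of cell and slot that have the required marginals. Each $P$ defines a ranker, which draws the slot given the cell. Its profile is linear in $P$.

By piecewise Taylor expansion, every $\psi\in\mathcal W$ is uniformly within $O(\varepsilon)$ of a combination, with bounded coefficients, of $r$ fixed bounded functions. Here $r=O(\varepsilon^{-1/s})$, or $r=m$ if $s=\infty$. The $rL$ integrals of the profile against these functions are linear in $P$. Cover their range by $(Cr/\varepsilon)^{rL}=(1/\varepsilon)^{O(\kappa)}$ cubes of side $\varepsilon/r$. By Theorem 1, the value varies by $O(\varepsilon)$ within a cube. Find one $P$ in each feasible cube by linear programming, and output the best. Rescaling $\varepsilon$ completes the proof. ∎

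For the lower bound, we hide an oscillation in the ratings. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. A function on $\mathbb R$ is *$k$-hidden* if it is orthogonal, under $\varphi$, to all polynomials of degree at most $k$.

**Lemma 3.** *For $k\ge1$ and $\omega=\sqrt{30k}$, there is a $k$-hidden function $\chi$ with $|\chi(t)-e^{\mathrm i\omega t}|\le e^{-10k}$ for all $t$.*

*Proof.* The Hermite coefficients of $e^{\mathrm i\omega t}$ have squared moduli $e^{-\omega^2}\omega^{2j}/j!$. Those with $j\le k$ sum to at most $e^{-30k}(30e)^k$. Gaussian hypercontractivity gives $\|P\|_2\le3^k\|P\|_1$ for real polynomials of degree at most $k$ [15]. Hence $|\mathbb E[e^{\mathrm i\omega t}P(t)]|\le e^{-11k}\|P\|_1$. By the Hahn–Banach theorem, the real and imaginary parts of this functional are represented by functions bounded by $e^{-11k}$. Subtract these functions from $\cos\omega t$ and $\sin\omega t$. ∎

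A step profile is *sorted* if its entries are positive and $p_ap'_b\ge p_bp'_a$ whenever $a>b$ and the step $p$ precedes the step $p'$.

**Lemma 4.** *Let $M$ be monotone, and assume (2) if $s$ is even. There is a sorted profile $\eta_0$ with the following property. For every large $k$, there are an interval $I=[u_0,u_0+\ell]$ inside one step and a $k$-hidden function $\delta:\mathbb R\to\mathcal E$ such that adding $\delta(t)$ to $\eta_0$ at the position $u(t)=u_0+\ell\Phi(t)$ gives a profile $\eta_1$ with*
$$V(\eta_1)-V(\eta_0)\ge\begin{cases}ck^{-s/2},&s<\infty,\\ e^{-Ck},&s=\infty.\end{cases}$$
*We can take $I=[0,1]$ if $m=2$, or if (2) holds for all $u\in(0,1)$ with the same $p$ and $v$.*

*Proof.* Let $s$ be finite. We first find $\eta_0$, $I$ and $\alpha\in\mathcal E+\mathrm i\mathcal E$ such that
$$Q(u)=\operatorname{Re}\big(\mathrm i^sM(S_{0,u}[\bar\alpha,\alpha^{(s-1)}]S_{u,1})\big)>0\tag{13}$$
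in the interior of $I$. For even $s$, this follows from (2) and continuity, with the constant profile $p$ and $\alpha=v$.

For odd $s$, choose $B=[w,v^{(s-1)}]\not\equiv0$. The Jacobi identity reads
$$[w^{(i+1)},v^{(j)}]=[e_0,[w^{(i)},v^{(j)}]]-[w^{(i)},v^{(j+1)}].$$
Induction on $i$ gives $[w^{(i)},v^{(j)}]\equiv(-1)^i[w,v^{(i+j)}]$ for $i+j\le s-1$. So the map $(w,v)\mapsto[w,v^{(s-1)}]$ is antisymmetric modulo $\equiv$. For $\alpha=v\pm\mathrm iw$ we get $[\bar\alpha,\alpha^{(s-1)}]\equiv\mp2\mathrm iB$. It remains to make $M(S_{0,u}BS_{u,1})$ nonzero at one point.

Put $r=m-s-1$. If $r=0$, any constant positive profile works, with $I=[0,1]$. Otherwise, some multilinear form $M(p_1\cdots p_iBp_{i+1}\cdots p_r)$ is nonzero. Strictly sorted tuples of probability vectors form a nonempty open set, so the form is nonzero at such a tuple. Its value there is the coefficient of $\ell_1\cdots\ell_r$ in the homogeneous polynomial
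$$M\big(\exp(\ell_1p_1)\cdots\exp(\ell_ip_i)\,B\,\exp(\ell_{i+1}p_{i+1})\cdots\exp(\ell_rp_r)\big).$$
This polynomial is therefore nonzero at some positive lengths with sum $1$. These steps and lengths define $\eta_0$. Take a short interval $I$ next to $\ell_1+\dots+\ell_i$, and choose the sign in $\alpha$ to obtain (13).

Put $\omega=\sqrt{30k}$ and perturb $\eta_0$ on $I$ by $\lambda(\alpha e^{\mathrm i\omega t}+\bar\alpha e^{-\mathrm i\omega t})$. The change in value is a polynomial $\sum_{j=1}^mc_j\lambda^j$. For $\psi\in\mathcal W$, integrating by parts $s$ times gives
$$\int\psi(u(t))\varphi(t)e^{\mathrm i\omega t}dt=O(\omega^{-s}).$$
By Theorem 1, the polynomial is $O(\omega^{-s})$ on a fixed interval around $\lambda=0$. Hence every $c_j$ is $O(\omega^{-s})$. Also $c_1=O(\omega^{-s-1})$, because the functions in (4) are polynomials on $I$.

To compute $c_2$, put $K(u,u';v,w)=m!\,M(S_{0,u}vS_{u,u'}wS_{u',1})$ for $u<u'$, and $K(u,u';v,w)=K(u',u;w,v)$ for $u>u'$. With $u=u(t)$ and $u'=u(t')$,
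$$c_2=\ell^2\operatorname{Re}\iint\Big(K(u,u';\alpha,\bar\alpha)e^{\mathrm i\omega(t-t')}+K(u,u';\alpha,\alpha)e^{\mathrm i\omega(t+t')}\Big)\varphi(t)\varphi(t')\,dt\,dt'.$$
The kernel is a polynomial in $(u,u')$ on each side of the diagonal. Integrating by parts parallel to the diagonal shows that the second term is $O(\omega^{-s-1})$.

For the first term, fix $t'$. By (5), the jump of $\partial_u^jK(u,u';\alpha,\bar\alpha)$ across $u=u'$ is
$$m!\,M(S_{0,u'}[\bar\alpha,\alpha^{(j)}]S_{u',1})\qquad(j\le s-1).$$
This vanishes for $j<s-1$. Integrate by parts $s+1$ times in $t$, using $du/dt=\ell\varphi(t)$. We obtain
$$c_2=m!\,\ell^{s+1}\omega^{-s}\int Q(u(t'))\,\varphi(t')^{s+1}dt'+O(\omega^{-s-1})\ge c\,\omega^{-s}.$$
The gain is thus at least $(c\lambda^2-C\lambda^3)\omega^{-s}-O(\omega^{-s-1})$. Fix a small $\lambda>0$. Replacing $e^{\mathrm i\omega t}$ with $\chi$ changes the value by $O(e^{-10k})$. This settles finite $s$.

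For $s=\infty$, let $\eta_0$ be constant and equal to the uniform vector $p$. Take $v=p'-p$, where $p'_a$ is proportional to $2^a$. Monotonicity gives $\psi_v'=\psi_{[p,p']}<0$ on $(0,1)$. For independent standard Gaussians $t,t'$, rotating coordinates gives
$$\mathbb E[\Phi(t)\sin\omega t]=\tfrac12\mathbb E[\operatorname{sign}(t-t')\sin\omega t]=\tfrac12e^{-\omega^2/4}\,\mathbb E\sin\frac{\omega|t|}{\sqrt2}\sim\frac{e^{-\omega^2/4}}{\sqrt\pi\,\omega}.$$
So $\beta=\mathbb E[\Phi\operatorname{Im}\chi]\ge e^{-8k}$ for large $k$. Take $u_0=1/2$ and $\delta=-\lambda v\operatorname{Im}\chi$. By (4) and Taylor's formula for $\psi_v$, the gain is at least $\lambda\ell^2(c\beta-C\ell-C\lambda)$. Let $\lambda$ and $\ell$ be small constant multiples of $\beta$. If $m=2$, then $\psi_v$ is affine, the term $C\ell$ is absent, and $I=[0,1]$ works. ∎

**Theorem 3.** *Let $M$ be monotone, and assume (2) if $s$ is even. Let $\varepsilon$ be small enough, let $d\ge\varepsilon^{-5}$, and let the features be standard Gaussian. Every SQ learner for $\mathcal F_1$ makes at least $d^{c\kappa}$ queries or uses tolerance at most $d^{-c\kappa}$. When Lemma 4 allows $I=[0,1]$, the same holds for the class of linear rankers.*

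*Proof.* Take $k=\lfloor c\kappa\rfloor$, with $c$ so small that the gain in Lemma 4 is at least $3\varepsilon$. Write $x=(x_1,z)$. Under $\mathcal D_0$, draw the rating from $\eta_0(\Phi(x_1))$. For a unit vector $\theta\in\mathbb R^{d-1}$, define $\mathcal D_\theta$ by drawing it from
$$\eta_0(\Phi(x_1))+1_I(\Phi(x_1))\,\delta(\theta\cdot z).$$

Under $\mathcal D_0$, no ranker has value above $V(\eta_0)$. Indeed, given the features, the ratings are independent. If the step $p$ precedes $p'$, then
$$M(X[p,p']Y)=\sum_{a>b}(p_ap'_b-p_bp'_a)\,M(X[e_a,e_b]Y)\ge0.$$
So any list can be sorted by $x_1$ through adjacent exchanges that do not lower its expected measure.

Cut $[0,1]$ at the ends of the steps and of $I$, and let $j(x_1)$ be the index of the piece containing $\Phi(x_1)$. The ranker $-Rj(x_1)-\theta\cdot z$ belongs to $\mathcal F_1$. Its value under $\mathcal D_\theta$ tends to $V(\eta_1)$ as $R\to\infty$. If $I=[0,1]$, we can use $-\theta\cdot z$.

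Let $1+r_\theta$ be the density of $\mathcal D_\theta$ with respect to $\mathcal D_0$, and let $1+R_\theta$ be the corresponding density for $m$ instances. Since $\delta$ is bounded and $k$-hidden, its Hermite expansion gives $|\langle r_\theta,r_{\theta'}\rangle|\le C|\theta\cdot\theta'|^k$. The same bound, with a larger constant, holds for $\langle R_\theta,R_{\theta'}\rangle=(1+\langle r_\theta,r_{\theta'}\rangle)^m-1$. Let $\theta,\theta'$ be independent and uniform on the sphere. For any function $\Psi$ of $m$ instances with $|\Psi|\le1$, Cauchy–Schwarz gives
$$\mathbb E_\theta\langle\Psi,R_\theta\rangle^2\le\big(\mathbb E\langle R_\theta,R_{\theta'}\rangle^2\big)^{1/2}\le C\Big(\frac{2k}{d-1}\Big)^{k/2}\le Cd^{-k/4}.\tag{14}$$
The last step uses $d\ge9k^2$.

Suppose that a learner makes at most $d^{k/16}$ queries of tolerance at least $d^{-k/16}$. Fix its random choices, answer every query by its expectation under $\mathcal D_0$, and let $h$ be the output. By (14), all the answers are valid for $\mathcal D_\theta$, except for a fraction $Cd^{-k/16}$ of the directions.

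The value of $h$ is itself the expectation of a bounded function of $m$ instances. So (14) also gives $V_{\mathcal D_\theta}(h)\le V(\eta_0)+\varepsilon$, except for a fraction $Cd^{-k/4}\varepsilon^{-2}$. For all the other directions, $h$ falls short by at least $2\varepsilon$. Averaging over the random choices gives a direction on which the learner fails with probability above $1/3$. ∎

For finite $s$, the construction also gives conditional hardness for arbitrary algorithms. In the continuous LWE problem [16], one sees pairs $(z,\zeta)$ and must decide whether $\zeta$ is an independent uniform angle or equals $\omega\,\theta\cdot z$ plus Gaussian noise of variance at most $1$, modulo $2\pi$. Draw $x_1$, and generate ratings as above with $e^{\mathrm i\zeta}$ in place of $\chi(\theta\cdot z)$. The first case gives $\mathcal D_0$. In the second, the noise only multiplies $\lambda$ by a factor in $[e^{-1/2},1]$. Hence any learner with accuracy $c\,\omega^{-s}$, followed by an estimate of the value of its output, solves this problem.

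The next theorem treats measures for which an oscillation cannot help in this way.

**Theorem 4.** *Suppose that $V$ is a concave function of the profile, and let the features be standard Gaussian. Then there is an SQ learner for linear rankers whose number of queries and inverse tolerance are at most $\exp(C\varepsilon^{-3})\,d^{C\log(1/\varepsilon)}$.*

*Proof.* We change the prediction stage of Theorem 2, keeping the cells and replacing the boxes. We maintain a subspace $H$, initially zero, such that $\tilde\eta$ depends only on the projection $x_H$.

Write a unit vector as $w=w_H+\sigma\theta$, where $\sigma\ge0$ and $\theta\perp H$ is a unit vector. The profile of the ranker $-w\cdot x$ under $\tilde{\mathcal D}$ depends only on $w_H$. Using this profile, put $F_{w,a}(x)=\psi_{e_a-e_0}(\Phi(w\cdot x))$. Concavity and (4) give
$$V_{\mathcal D}(-w\cdot x)\le V_{\tilde{\mathcal D}}(-w\cdot x)+\sum_{a\ge1}\mathbb E\big[(1[y=a]-\tilde\eta_a)F_{w,a}\big].\tag{15}$$
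Two linear rankers order a pair differently with probability equal to their angle divided by $\pi$. It therefore suffices to treat those $w$ for which $(w_H,\sigma)$ lies in an $\varepsilon$-net, of size at most $(3/\varepsilon)^{\dim H+1}$.

Fix such a pair and fix $x_H$. Then $F_{w,a}=h(\theta\cdot x)$ for a function $h$ that does not depend on $\theta$. We claim that its Hermite coefficients $\hat h_r$ decay exponentially, with uniform constants. If $\sigma=0$, then $h$ is constant. Otherwise
$$\partial_tS_{0,\Phi(t)}=S_{0,\Phi(t)}\,q(t),\qquad q(t)=\mathbb E\Big[\tilde\eta(x)\,\sigma^{-1}\varphi\Big(\frac{t-w_H\cdot x}\sigma\Big)\Big],$$
and similarly for $S_{\Phi(t),1}$. The function $q$ is entire, and its coordinates are bounded by $\exp((\operatorname{Im}t)^2/2\sigma^2)$. Integrating along vertical segments shows that $h$ is entire, with $|h(t)|\le C\exp(m(\operatorname{Im}t)^2)$. Cauchy's estimate at radius $\sqrt{j/2m}$ gives $|h^{(j)}|^2\le Cj!(2em)^j$ on $\mathbb R$. Since $\mathbb E|h^{(j)}|^2=j!\sum_r\binom rj\hat h_r^2$, we get
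$$\sum_r\Big(1+\frac1{4em}\Big)^r\hat h_r^2\le C.$$

Truncating at degree $k=O(\log(1/\varepsilon))$ thus costs at most $\varepsilon$. The expectations in (15) are then determined within $O(\varepsilon)$, for all $\theta$ at once, by the $d^{O(k)}$ expectations of
$$(1[y=a]-\tilde\eta_a)\,\hat h_r(x_H)\,P(x),$$
where $P$ runs over the normalized Hermite basis polynomials on $H^\perp$ of degree $r\le k$. These functions have bounded second moments. After truncating and rescaling them, queries of tolerance $\varepsilon^2d^{-O(k)}$ suffice.

If an estimated expectation in (15) exceeds a large constant times $\varepsilon$, add $c\varepsilon F_{w,a}e_a$ to $\tilde\eta$, project, and add $w$ to $H$. This lowers the potential by $\Omega(\varepsilon^2)$, so $\dim H=O(\varepsilon^{-2})$ throughout. Cell updates, made with $\gamma=\varepsilon/J$, leave $H$ unchanged. After $\mathrm{poly}(1/\varepsilon)$ rounds, (12) holds for all linear rankers and all the cell tests pass. The ranking stage of Theorem 2 finishes the proof. ∎

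## 3. NDCG and Pair-wise Loss

We now compute the orders of the usual measures, starting with the bipartite case. Average precision is
$$AP=\frac1{\sum_jy_j}\sum_{i\le j}\frac{y_iy_j}j,$$
and reciprocal rank is the reciprocal of the position of the first $1$, or zero if there is none. These measures and NDCG are monotone.

**Theorem 5.** *Let $L=2$ and $m\ge3$. Linear NDCG has infinite order. Classical NDCG and AP have order $2$ and satisfy (2) for all $u\in(0,1)$. So their exponent in (3) is $1/\varepsilon$, even against linear rankers. Classical NDCG cut off at a position $K\ge3$ also has order $2$ and satisfies (2).*

*Proof.* The space $\mathcal E$ is spanned by $v=e_1-e_0$, so $s\ge2$. Writing words by their ratings,
$$B=[v,v^{(1)}]=\big(2(101)-(110)-(011)\big)-\big((100)-2(010)+(001)\big).$$
The two brackets are $[e_1,v^{(1)}]$ and $[e_0,v^{(1)}]$. Let $X$ have length $j-1$, let $r$ count the ones in $X$, and let $R$ count the ones in $XY$. Put $\Delta_j=D_j-2D_{j+1}+D_{j+2}$ and $Z_R=D_1+\dots+D_R$. Then
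$$NDCG(XBY)=\frac{\Delta_j}{Z_{R+2}}-\frac{\Delta_j}{Z_{R+1}}.$$
For the linear discount, both brackets contribute zero. Thus $B\equiv0$ and $v^{(2)}\equiv0$, so $s=\infty$. The classical discount is positive and strictly convex, so this expression is always negative. With a cut-off and empty $X$, it is nonpositive, and it is negative when $R=0$. Then (2) holds at $u=0$.

For AP, let $\Delta_j>0$ be the second difference of $1/j$. Then
$$AP(XBY)=\frac{(r+1)\Delta_j-\frac1{(j+1)(j+2)}}{R+2}-\frac{(r+1)\Delta_j}{R+1}<0.\qquad∎$$

For example, take $m=3$. Then $M(B)$ is $0$ for linear NDCG, about $-0.092$ for classical NDCG, $-1/4$ for AP, and $+1/6$ for reciprocal rank. The last three measures have order $2$, but reciprocal rank has the opposite sign. Part 4 of the next theorem shows that its exponent against Gaussian linear rankers is only $O(\log(1/\varepsilon))$ as $d\to\infty$.

**Theorem 6.** *For the $L$-partite problem, the following statements hold.*

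1. *Unnormalized DCG has infinite order, for any gains and discounts.*
2. *A nonzero pair-wise loss has infinite order if it is the error of the linear-discount DCG for some gains. Otherwise it has order $1$. Its exponent in (3) is accordingly $\log(1/\varepsilon)$ or $1/\varepsilon^2$, even against linear rankers.*
3. *Let $L\ge3$. Let the gains increase strictly from $g(0)=0$, and let the discounts be nonnegative and nonincreasing with $D_1>D_2$. Then NDCG has order $1$ and exponent $1/\varepsilon^2$.*
4. *For stopping probabilities $\rho(a)\in[0,1]$, the expected reciprocal rank $ERR=\sum_jj^{-1}\rho(y_j)\prod_{i<j}(1-\rho(y_i))$ has concave $V$. So Theorem 4 applies to it, and in particular to reciprocal rank.*

*Proof.* (1) DCG is a sum of functions of one position each. Such a function vanishes on any product that has two factors from $\mathcal E$. Every term of $X[w,v^{(j)}]Y$ is such a product.

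(2) Here $m=2$, so $s$ is $1$ or $\infty$. For $0<a<b$,
$$M([e_b-e_0,e_a-e_0])=c(a,b)+c(0,a)-c(0,b).\tag{16}$$
Hence $s=\infty$ exactly when $c(a,b)=g(b)-g(a)$ for some $g$. Jin and Geng [1] show that, for each threshold $k$, the linear DCG error of the binary ratings $1[y>k]$ equals their number of inverted pairs. Summing these identities with the weights $g(k+1)-g(k)$ identifies these losses with the linear-discount DCG errors.

(3) Let $Y$ consist of $m-2$ zeros. For $a<b$,
$$NDCG([e_b,e_a]Y)=\frac{(D_1-D_2)(g(b)-g(a))}{D_1g(b)+D_2g(a)}.$$
For $a=0$ this does not depend on $b$. Therefore $NDCG([e_2-e_0,e_1-e_0]Y)=NDCG([e_2,e_1]Y)>0$.

(4) Put $N_j=\prod_{i\le j}(1-\rho(y_i))$. Then
$$ERR=1-\sum_{j<m}\frac{N_j}{j(j+1)}-\frac{N_m}m.$$
The function $\Gamma(u)=\int_0^u\sum_a(1-\rho(a))\eta_a$ is nonnegative and linear in $\eta$. We have $\mathbb EN_m=\Gamma(1)^m$. For $j<m$, conditioning on the position of the $(j+1)$-th instance gives
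$$\mathbb EN_j=\frac{m!}{j!\,(m-j-1)!}\int_0^1\Gamma(u)^j(1-u)^{m-j-1}du.$$
All these expectations are convex in $\eta$. ∎

Parts 1 and 3 show that the difficulty of graded NDCG, at a fixed list length, comes from normalizing each list by its own ideal DCG. It is present even with the linear discount.

Every finite order occurs. For $L=3$, the linear DCG plus $1[y_1=1,\ y_m=2]$ is monotone and has order $m-1$, since both factors from $\mathcal E$ must occupy the ends of the list.

Finally, take $L=3$ in (16). The cost $b-a$ of Jin and Geng gives $1+1-2=0$, while Kendall's cost of $1$ per inverted pair gives $1+1-1=1$. The two losses differ only in the price of placing a $0$ above a $2$. Their SQ complexities are $d^{\Theta(\log(1/\varepsilon))}$ and $d^{\Theta(1/\varepsilon^2)}$.
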